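# Feasible Blocks in the Lawson-Hanson Algorithm: Cosine Thresholds and Optimal Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lawson-Hanson algorithm with Deviation Maximization (LHDM) selects $k$ columns with comparable dual variables and pairwise cosines at most $\delta$ in absolute value. It then discards columns until the new least squares coefficients are all positive. We ask how many columns can always be kept. For the deletion rule of LHDM we find the exact number, which is $O(1/\delta)$ however large $k$ is. For the best subset, the number has order $\min\{k,\sqrt{k/\delta},\delta^{-2}\}$ when $k$ is polynomial in $1/\delta$, and order $\log k$ for every fixed $\delta<1$. A randomized procedure attains these sizes. In the remaining range our bounds differ by a factor $O(\log(1/\delta))$. We prove that, as $k\to\infty$, this factor can be removed if and only if it can be removed from Alon's dimension bound for nearly orthogonal vectors.

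AMS: 65F25, 65K05, 15A45

## 1 Introduction

The Lawson-Hanson algorithm [12] solves the NonNegative Least Squares (NNLS) problem by inserting one column at a time into a passive set. Dessole, Dell'Orto and Marcuzzi [3] gave a block version, LHDM, whose updates use BLAS-3 kernels. A block is chosen by deviation maximization [4], which tests dual variables, column norms and pairwise cosines. The step is feasible only if every new coefficient is positive, so LHDM removes the last column of the block until this holds. The progress of a block update thus rests on the columns that survive.

The positivity results known to us need cosines of size $O(1/k)$ for $k$ columns. Theorem 4 of [3] addresses equal dual variables through diagonal dominance. Nguyen, Soussen, Idier and Djermoune [14] show that orthogonal matching pursuit preserves the signs of a $k$-sparse vector when the coherence is below $1/(2k-1)$. The experiments of [3], however, use the cosine threshold $0.9$.

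Much more is known when signs are ignored. Alon [1] proved that a matrix of order $k$ with unit diagonal and off-diagonal entries bounded by $\delta\in[k^{-1/2},1/2)$ has rank $\Omega(\delta^{-2}\log k/\log(1/\delta))$. Restricted invertibility [2] provides large well-conditioned subsets of columns. Neither result controls the signs of least squares coefficients.

In this work we determine how large a subset with positive coefficients the tests of LHDM guarantee. The orders of magnitude are as follows, where $a\ge3$ is fixed.

| Range | Deleting the last column | Best subset |
|---|---|---|
| $k\le\delta^{-1}$ | $k$ | $k$ |
| $\delta^{-1}\le k\le\delta^{-3}$ | $\delta^{-1}$ | $\sqrt{k/\delta}$ |
| $\delta^{-3}\le k\le\delta^{-a}$ | $\delta^{-1}$ | $\delta^{-2}$ |
| $\delta<1$ fixed, $k\to\infty$ | $1$ | $\log k$ |

In the second range, positivity is a stronger restriction than linear independence. For all $k\ge\delta^{-3}$, the subset we find is as large as Alon's rank bound, up to a constant. Our question concerns a single outer iteration. The total number of iterations is a separate matter, and Disser and Mosis [6] have shown that it can be exponential for the Lawson-Hanson algorithm.

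Section 2 formulates the problem, analyzes the deletion rule and states the main theorem. Section 3 proves the upper bounds. Section 4 proves the lower bounds and gives the selection procedure. Section 5 relates the remaining gap to the rank problem, and Section 6 contains final remarks.

## 2 Block pivoting for nonnegative least squares

### 2.1 Feasible subsets

Consider the problem of minimizing $\|Ax-b\|$ over $x\ge0$, where the norm is Euclidean. At the start of an outer iteration, the passive columns $A_P$ are linearly independent and $x_P>0$ is the least squares solution on them. Let $r=b-Ax$ and $w=A^\top r$. Let $\tilde c_i$ be the projection of the $i$-th column onto the orthogonal complement of the range of $A_P$, so that $w_i=\langle\tilde c_i,r\rangle$.

When a set $J$ is inserted, the new components of the least squares solution $y$ satisfy
$$\tilde C_J^\top\tilde C_J\,y_J=w_J .$$
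Their signs do not change if we normalize the columns or multiply $r$ by a positive number. This leads to the following definition.

**Definition 1.** Let $0<\delta<1$ and $0<\tau\le1$. A **$(k,\delta,\tau)$-block** consists of unit vectors $c_1,\dots,c_k$ and a vector $r$ such that the numbers $\theta_{ij}=\langle c_i,c_j\rangle$ and $\omega_i=\langle c_i,r\rangle$ satisfy
$$|\theta_{ij}|\le\delta\quad(i\ne j),\qquad \tau\le\omega_i\le1 .$$
A nonempty set of indices $J$ is **feasible** if $\Theta_J=(\theta_{ij})_{i,j\in J}$ is nonsingular and $\Theta_J^{-1}\omega_J>0$.

Every singleton is feasible. Notice also that any positive definite $\Theta$ with unit diagonal, together with any $\omega$, is realized by suitable vectors $c_i$ and $r$.

Deviation maximization requires $w_i\ge\tau_1\max_jw_j$, $\|\tilde c_i\|\ge\tau_2\max_j\|\tilde c_j\|$ and $|\theta_{ij}|<\delta$. After scaling, the columns that pass these tests form a $(k,\delta,\tau_1\tau_2)$-block. (In [3] the first pivot is exempt from the norm test. We leave it out if it fails.) Conversely, take a $(k,\delta,\tau)$-block and set $A=(c_1\ \dots\ c_k)$ and $b=r$. The first iteration of LHDM selects the whole block if $\tau_1\le\tau$, the block size limit is at least $k$, and the cosine threshold exceeds $\delta$.

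Any feasible subset can be inserted without affecting finite convergence, by the argument of [3, Theorem 3]. Indeed, $y$ has a smaller residual than $x$. Only indices of $P$ can block the step towards $y$, so the step has positive length. Later inner steps do not increase the residual, hence no passive set is repeated.

### 2.2 Deleting the last column

The deletion loop of LHDM returns the longest feasible initial segment $\{1,\dots,p\}$. Its worst case can be computed exactly.

**Theorem 1.** *Let*
$$k_0=\left\lceil\frac{\tau(1+\delta)}{\delta(1+\tau)}\right\rceil .$$
*In a $(k,\delta,\tau)$-block, every nonempty set of at most $k_0$ indices is feasible. For every $k>k_0$ there is a $(k,\delta,\tau)$-block with independent columns and $\omega_1\ge\dots\ge\omega_k$ in which no longer initial segment is feasible.*

*Proof.* Let $|J|=p$ with $2\le p\le k_0$. The inequality $p\le k_0$ is equivalent to
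$$(p-1)\delta<\tau\,(1-(p-2)\delta).\tag{1}$$
In particular, $I+t(\Theta_J-I)$ is strictly diagonally dominant for $t\in[0,1]$. The solution $y(t)$ of the system with this matrix and right-hand side $\omega_J$ is continuous, and $y(0)>0$.

If $J$ is not feasible, then for some $t$ and $i$ we have $y(t)\ge0$ and $y_i(t)=0$. Let $Y$ be the sum of the components of $y(t)$. The $i$-th equation gives $\tau\le\delta Y$. The sum of the other equations gives $p-1\ge(1-(p-2)\delta)Y$. Together these contradict (1).

For the second statement, set $\eta=\tau/(k_0+(k_0-1)\tau)$. The definition of $k_0$ gives $\eta\le\delta$ and $k_0>\tau$, hence $k_0\eta<1$. Put $\theta_{ij}=-\eta$ for distinct $i,j\le k_0$, and $\theta_{i,k_0+1}=\theta_{k_0+1,i}=\eta$ for $i\le k_0$. Let all other off-diagonal entries vanish. Then $\Theta$ is strictly diagonally dominant, hence positive definite.

Take $\omega_i=1$ for $i\le k_0$ and $\omega_i=\tau$ otherwise. On any initial segment longer than $k_0$, the solution is
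$$y_i=\frac1{1-(k_0-1)\eta}\quad(i\le k_0),\qquad y_{k_0+1}=0,\qquad y_i=\tau\quad(i>k_0+1).\qquad\square$$

The parameters of the experiments in [3] give $k_0=1$. The example also shows that the condition $\delta\le\tau_2/(k-1)$, used in [3] to control the rank, does not by itself ensure positivity when $\tau_1=1$. For $k=3$ and $\tau_2=1/2$, cosines $\pm1/5$ already produce a zero coefficient.

### 2.3 Choosing the best subset

Let $\beta(k,\delta,\tau)$ be the largest integer such that every $(k,\delta,\tau)$-block has a feasible subset of at least that size. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $\tau$. Logarithms are natural unless a base is shown. Our main result is the following.

**Theorem 2.** *Let $k\ge2$.*

*(a) If $\delta\le1/8$ and $\ell=\lceil\log k/\log(1/\delta)\rceil$, then*
$$\min\left\{k,\sqrt{\frac k\delta},\frac{\ell}{\delta^2}\right\}\lesssim\beta(k,\delta,\tau)\lesssim\min\left\{k,\sqrt{\frac k\delta},\frac{\ell^2}{\delta^2},\frac{\log k}{\delta^2}\right\}.$$

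*(b) If $1/8\le\delta<1$, then*
$$\beta(k,\delta,\tau)\asymp1+\frac{\log k}{\log\big(2/(1-\delta)\big)} .$$

The two sides of (a) differ by a factor $O(\min\{\ell,\log(1/\delta)\})$. They therefore have the same order whenever $k$ is polynomial in $1/\delta$.

To obtain growth with $k$, one must be prepared to discard the Lawson-Hanson pivot itself. Take $c_1=e_1$, $c_i=\delta e_1+\sqrt{1-\delta^2}\,e_i$ for $i>1$, and all $\omega_i=1$. A subset made of the first column and $p$ others has $y_1=1-p\delta/(1+\delta)$. It is feasible only if $p<1+1/\delta$.

## 3 Blocks with small feasible subsets

All examples in this section have $\omega_i=1$, so they apply to every $\tau$. The first obstruction occurs even when all eigenvalues of $\Theta$ are at least $1-\delta$.

**Lemma 1.** *We have $\beta(k,\delta,\tau)<1+\sqrt{8k/\delta}$.*

*Proof.* Let $u_i=\frac{\sqrt\delta}2(1+i/k)$ and $\Theta=\operatorname{diag}(1-u_i^2)+uu^\top$. Let $J$ be feasible with solution $y$, and put $s=\sum_{i\in J}u_iy_i$ and $u_*=\max_{i\in J}u_i$. The equations read $(1-u_i^2)y_i=1-u_is$. Thus $u_*s<1$ and $y_i\ge1-u_i/u_*$. It follows that
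$$1>u_*s\ge\sum_{i\in J}u_i(u_*-u_i)\ge\frac{\delta}{4k}\binom{|J|}2 .\qquad\square$$

The second obstruction is the rank. Let $D(k,\delta)$ be the least dimension that contains $k$ unit vectors whose pairwise cosines are strictly less than $\delta$ in absolute value. The estimates for $D$ below are classical.

**Lemma 2.** *For $k\ge2$ we have $\beta(k,\delta,\tau)\le D(k,\delta)+1$. Moreover, with $\gamma=1-\delta$ and $\ell$ as in Theorem 2,*

1. $D(k,\delta)\le\lceil4\delta^{-2}\log k\rceil$;
2. $D(k,\delta)\le4\ell^2\delta^{-2}$;
3. $D(k,\delta)\le1+\lceil4\log k/\log(1/\gamma)\rceil$ *if* $\gamma\le1/64$.

*Proof.* Given vectors $q_i$ as in the definition of $D$, put $c_i=(\sqrt{1-\varepsilon}\,q_i,\sqrt\varepsilon)$ and $r=(0,1/\sqrt\varepsilon)$. For small $\varepsilon>0$ this is a $(k,\delta,1)$-block of rank at most $D+1$.

For the first estimate, take normalized random sign vectors in the stated dimension. By Hoeffding's inequality, each pair fails with probability at most $2k^{-2}$, and there are fewer than $k^2/2$ pairs.

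The second estimate uses DeVore's construction [5]. Choose a prime $p\in(\ell/\delta,2\ell/\delta]$, and take the normalized indicator vectors of the graphs of the polynomials of degree at most $\ell$ over $\mathbb F_p$. These are $p^{\ell+1}\ge k$ vectors in dimension $p^2$, with cosines in $[0,\ell/p]$.

For the third, take a maximal set with mutual distances greater than $\sqrt{2\gamma}$ in the ball $\|q\|\le1/2$ of $\mathbb R^p$. By comparison of volumes, it has at least $(8\gamma)^{-p/2}\ge\gamma^{-p/4}$ points. The unit vectors $(q,\sqrt{1-\|q\|^2})$ have cosines in $[1/2,\delta)$. $\square$

Lemmas 1 and 2, together with $\beta\le k$, give all the upper bounds in Theorem 2. In part (b), use the first estimate when $\gamma>1/64$ and the third otherwise.

## 4 Extracting a feasible subset

We first find a set of points whose barycenter is nearly the point of least norm in its convex hull. We then sample from it so as to keep this property while making the points far from affinely dependent. The point of least norm of a further random subset must then have a large support.

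### 4.1 The general case

Fix a block and let $\gamma=1-\delta$. Group the numbers $\omega_i^{-2}\in[1,\tau^{-2}]$ into intervals whose endpoints have ratio $1+\gamma$, and keep the largest group $X_0$. Since $\log(1+\gamma)\ge\gamma/2$,
$$k':=|X_0|\ge\frac{\gamma k}{1+4\log(1/\tau)} .\tag{2}$$
After rescaling $r$, and hence $\omega$, the points $v_i=c_i/\omega_i$ with $i\in X_0$ satisfy
$$\langle v_i,r\rangle=1,\qquad1\le\|v_i\|^2\le1+\gamma,\qquad2\gamma\le\|v_i-v_j\|^2\le9\quad(i\ne j).\tag{3}$$
The lower bound on distances follows from $\|v_i-v_j\|^2\ge2\|v_i\|\|v_j\|(1-\theta_{ij})$. From now on we identify indices with points and work inside $X_0$.

For a nonempty set $T$, let $m_T$ be its barycenter and let $z_T$ be the point of least norm in $\operatorname{conv}T$. Define
$$g(T)=\|z_T\|^2,\qquad\operatorname{gap}(T)=\|m_T\|^2-g(T).$$
Enlarging $T$ cannot increase $g(T)$. For $z\in\operatorname{conv}T$, optimality gives
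$$\langle z_T,z-z_T\rangle\ge0,\qquad\text{hence}\qquad\|z\|^2-g(T)\ge\|z-z_T\|^2 .\tag{4}$$
If $T$ has diameter at most $R$, the mean squared distance of its points from $m_T$ is at most $R^2/2$. The mean $m$ of $d$ uniform draws from $T$, with or without replacement, therefore satisfies
$$\mathbb E\|m\|^2\le\|m_T\|^2+\frac{R^2}{2d}.\tag{5}$$

By Carathéodory's theorem, we can write $z_T=\sum_{i\in J(T)}\lambda_iv_i$, where $J(T)\subseteq T$ is affinely independent, $\lambda_i>0$ and $\sum\lambda_i=1$. Such sets are Wolfe's corrals [15], and the following connection with NNLS is standard.

**Lemma 3.** *The set $J(T)$ is feasible.*

*Proof.* The points lie in a hyperplane that misses the origin. Hence $g(T)>0$, and the points of $J(T)$ are linearly independent. By (4), $\langle v_i,z_T\rangle\ge g(T)$ on $T$. The $\lambda$-weighted average of these numbers is $g(T)$, so equality holds on $J(T)$. Therefore $y_i=\lambda_i/(\omega_ig(T))>0$ solves $\Theta_{J(T)}y=\omega_{J(T)}$. $\square$

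The same relations are the optimality conditions for minimizing $\|\sum_{i\in T}y_ic_i-r\|$ over $y\ge0$. Thus we may take for $J(T)$ the final passive set of the Lawson-Hanson algorithm on this small problem.

Let us now construct a set with a small gap.

**Lemma 4.** *Let $n,N\ge1$ be integers, and let $X$ have diameter at most $R$ and at least $(N+1)n$ points. Suppose that the values $\|m_W\|^2$, over all $n$-element subsets $W\subseteq X$, lie in an interval of length $\Delta$. Then one such subset satisfies*
$$\operatorname{gap}(W)\le\frac{2R^2}n+\frac\Delta N .$$

*Proof.* We build disjoint sets $W_0,\dots,W_N$ in turn. To build $W_j$, start from any $n$ points outside the earlier sets. Exchange one of them with an unused point as long as this lowers $\|m_{W_j}\|^2$ by more than $R^2/n^2$. At most $\Delta n^2/R^2$ exchanges occur.

Let $m=m_{W_{j-1}}$, $u\in W_{j-1}$ and $v\in W_j$. The stopping rule gives
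$$\|m+(v-u)/n\|^2\ge\|m\|^2-R^2/n^2,$$
so $\langle m,v-u\rangle\ge-R^2/n$. Averaging over $u$ and taking a convex combination over $v$, we get $\langle m,z_{W_j}-m\rangle\ge-R^2/n$. Hence $g(W_j)\ge\|m\|^2-2R^2/n$, that is,
$$\operatorname{gap}(W_j)\le\|m_{W_j}\|^2-\|m_{W_{j-1}}\|^2+\frac{2R^2}n .$$
Averaging over $j=1,\dots,N$ proves the claim. $\square$

The next lemma turns a small gap into a large support. It compares random subsets of consecutive sizes, as does the sampling lemma of Gärtner and Welzl [7].

**Lemma 5.** *Let $S$ consist of $s\ge2$ affinely independent points, with diameter at most $R$ and $\operatorname{gap}(S)\le BR^2/s$. Let $h_i$ be the distance from $v_i$ to the affine hull of $S\setminus\{i\}$. Draw $j$ uniformly from $\{\lceil s/2\rceil+1,\dots,s\}$, and then draw a uniform $j$-element subset $T\subseteq S$. With probability at least $1/2$,*
$$\sum_{i\in J(T)}\frac{R^2}{h_i^2}\ge\frac{s}{6(B+1)} .$$

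*Proof.* For $i\in J(T)$, the distance from $z_T$ to the affine hull of $S\setminus\{i\}$ is $\lambda_ih_i$. This hull contains $z_{T\setminus\{i\}}$. By (4) and the Cauchy-Schwarz inequality,
$$\sum_{i\in T}\big(g(T\setminus\{i\})-g(T)\big)\ge\sum_{i\in J(T)}\lambda_i^2h_i^2\ge\Big(\sum_{i\in J(T)}h_i^{-2}\Big)^{-1}=:Y .$$
Let $G_j$ be the average of $g$ over the $j$-element subsets of $S$. Given $j$, the left-hand side has expectation $j(G_{j-1}-G_j)\le s(G_{j-1}-G_j)$. Averaging over $j$ and using (5), we obtain
$$\mathbb EY\le\frac{s}{\lfloor s/2\rfloor}\big(G_{\lceil s/2\rceil}-g(S)\big)\le3\Big(\operatorname{gap}(S)+\frac{R^2}s\Big)\le\frac{3(B+1)R^2}s .$$
Markov's inequality concludes the proof. $\square$

Combining the two lemmas gives a criterion that no longer involves signs.

**Lemma 6.** *Let $d\ge2$ and $K\ge1$ be integers and let $h>0$. Let $X$ have diameter at most $R$ and at least $4d(d+1)K$ points. Suppose that every affine subspace of dimension less than $d$ has at most $K$ points of $X$ within distance $h$. Then $X$ has a feasible subset of size at least $h^2d/(30R^2)$.*

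*Proof.* For $W\subseteq X$, (3) gives
$$\|m_W\|^2=\frac1{|W|}\sum_{i\in W}\big(\|v_i\|^2-\|v_i-m_W\|^2\big)\in\Big[1-\frac{R^2}2,\,1+\gamma\Big].$$
Also $R^2\ge2\gamma$ by (3). Lemma 4 therefore applies with $\Delta=R^2$, $n=4dK$ and $N=d$. It yields a set $W$ with $\operatorname{gap}(W)\le3R^2/(2d)$.

Draw $d$ points independently and uniformly from $W$, and let $m$ be their mean. By (5), the nonnegative variable $\|m\|^2-g(W)$ has expectation at most $2R^2/d$. It is therefore at most $4R^2/d$ with probability at least $1/2$. Each draw lies within distance $h$ of the affine hull of the others with probability at most $K/n=1/(4d)$.

Thus, with probability at least $1/4$, the draws form a set $S$ of $d$ affinely independent points with all $h_i>h$ and $\operatorname{gap}(S)\le4R^2/d$. Apply Lemma 5 with $B=4$, and then Lemma 3. $\square$

### 4.2 The small threshold case

Assume $\delta\le1/8$. Lemma 6 needs too many points to reach the order $\sqrt{k/\delta}$. We therefore replace uniform sampling by determinantal sampling, which controls both the barycenter and the distances $h_i$.

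We use the following standard facts [11, Section 2]. For a positive semidefinite matrix $\Theta$, the formula
$$\Pr(U)=\frac{\det\Theta_U}{\det(I+\Theta)}\tag{6}$$
defines a distribution on index sets, where the empty determinant is $1$. It satisfies $\Pr(U\supseteq V)=\det M_V$ for every index set $V$, where $M=I-(I+\Theta)^{-1}$.

**Lemma 7.** *If an integer $n\ge0$ satisfies $n\delta^2\le10^{-6}$ and $\delta n^2+2n\le k'$, then there is a feasible subset of size at least $n/50000$.*

*Proof.* A singleton suffices for $n<64$, so let $n\ge64$. Every $n$-element set has $0\le\|m_W\|^2\le2\delta+2/n$. Lemma 4 with $R=3$ and $N=\lceil\delta n\rceil$ gives a set $W$ with $\operatorname{gap}(W)\le22/n$. Write $\Theta=\Theta_W$ and draw $U\subseteq W$ according to (6). Its points are linearly independent.

*Distances.* For $t\ge0$ we have
$$\frac1{1+t}=\frac12-\frac{t-1}4+\frac{(t-1)^2}{4(1+t)}\le\frac12-\frac{t-1}4+\frac{(t-1)^2}4 .$$
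Apply this to $\Theta$. The matrix $\Theta-I$ has zero diagonal, and its rows have squared norm at most $n\delta^2$. Hence
$$M_{ii}\ge\frac12-\frac{n\delta^2}4\ge\frac14 .\tag{7}$$
Since $(\Theta_U^{-1})_{ii}=\det\Theta_{U\setminus\{i\}}/\det\Theta_U$, summation against (6) gives
$$\mathbb E\big[\mathbf 1_{i\in U}\,(\Theta_U^{-1})_{ii}\big]\le\Pr(i\notin U)=1-M_{ii}.$$
This is the diagonal part of an inequality of Mutný, Dereziński and Krause [13].

The distance from $c_i$ to the span of the other columns of $U$ is $(\Theta_U^{-1})_{ii}^{-1/2}\le1$. Thus every term of
$$Z=\sum_{i\in U}\big((\Theta_U^{-1})_{ii}-1\big)$$
is nonnegative, and (7) gives $\mathbb EZ\le\sum_i(1-2M_{ii})\le n^2\delta^2/2$.

*Barycenter.* Keep each $i\in U$ independently with probability $p_i=1/(4M_{ii})$. Call the resulting set $S$, and let $\xi$ be its indicator vector. Each $\xi_i$ has mean $1/4$, and
$$\operatorname{Cov}(\xi)=\tfrac14I-(p_ip_jM_{ij}^2)_{i,j}\preceq\tfrac14I\tag{8}$$
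by the Schur product theorem. Chebyshev's inequality gives $\Pr(|S|<n/8)\le16/n\le1/4$.

For $y\in\mathbb R^W$ with $y\ge0$, put
$$\varphi(y)=\Big\|\sum_iy_i(v_i-z_W)\Big\|^2+2\sum_iy_i\langle z_W,v_i-z_W\rangle .$$
Both terms are nonnegative, the second by (4). If $\sum y_i=1$, then $\varphi(y)=\|\sum y_iv_i\|^2-g(W)$. From (8) and $\|v_i-z_W\|\le3$, we get
$$\mathbb E\,\varphi(4\xi/n)\le\operatorname{gap}(W)+\frac{36}n\le\frac{58}n .$$
When $|S|\ge n/8$, the vector $\xi/|S|$ equals $4\xi/n$ times a factor at most $2$. In that case
$$\operatorname{gap}(S)\le\varphi(\xi/|S|)\le4\varphi(4\xi/n).$$

*Support.* Apply Markov's inequality to $Z$ and to $\varphi(4\xi/n)$. With probability at least $1/4$, we have simultaneously
$$|S|\ge\frac n8,\qquad Z\le2\cdot10^{-6}n,\qquad\operatorname{gap}(S)\le\frac{928}n\le\frac{104R^2}{|S|}.$$
Lemmas 5 and 3 then give a feasible set $J$ with $\sum_{i\in J}h_i^{-2}\ge n/45360$. Since $S\subseteq U$ and $\|v_i\|\ge1$, we have $h_i^{-2}\le(\Theta_U^{-1})_{ii}$. Consequently
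$$|J|\ge\frac n{45360}-Z\ge\frac n{50000}.\qquad\square$$

For larger blocks we return to Lemma 6. Its hypothesis follows from the tensor power argument behind Alon's bound [1], applied to vectors that are only close to a subspace.

**Lemma 8.** *Let $j\ge1$ be an integer, and let $V$ be a linear subspace of dimension $d\le j/(50\delta^2)$. Fewer than $\delta^{-2j}$ of the vectors $c_i$ lie within distance $1/\sqrt2$ of $V$.*

*Proof.* Suppose that $K\ge\delta^{-2j}$ of them do. Let $H=\sum_ic_i^{\otimes j}(c_i^{\otimes j})^\top$, where the sum runs over these vectors. Then
$$\|H\|_F^2\le K+K^2\delta^{2j}\le2K^2\delta^{2j}.$$
Let $\Pi$ be the orthogonal projector onto the symmetric tensors in $V^{\otimes j}$. Since $\delta\le1/8$,
$$\operatorname{rank}\Pi=\binom{d+j-1}j\le\big(e(1+d/j)\big)^j\le(10\delta^2)^{-j}.$$
If $q_i$ is the projection of $c_i$ onto $V$, then $\Pi c_i^{\otimes j}=q_i^{\otimes j}$ has squared norm at least $2^{-j}$. Therefore
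$$K^24^{-j}\le(\operatorname{tr}\Pi H)^2\le\operatorname{rank}\Pi\cdot\|H\|_F^2\le2K^210^{-j},$$
which is false for $j\ge1$. $\square$

*Proof of the lower bound in Theorem 2(a).* Here $k'\asymp k$ by (2). Put $j=\lfloor\log k'/(5\log(1/\delta))\rfloor$, so that $\ell\lesssim j+1$.

If $j\le1$, then $\ell\lesssim1$. Apply Lemma 7 with
$$n=\left\lfloor\min\left\{k'/4,\ \sqrt{k'/(2\delta)},\ 10^{-6}\delta^{-2}\right\}\right\rfloor .$$
Since singletons are feasible, there is a feasible subset of size at least $\max\{1,n/50000\}\gtrsim n+1$, as required.

If $j\ge2$, put $d=\lfloor j/(50\delta^2)\rfloor\ge2$ and $K=\lfloor\delta^{-2j}\rfloor$. Then
$$4d(d+1)K\le j^2\delta^{-4-2j}\le\delta^{-5j}\le k' .$$
An affine subspace of dimension less than $d$ lies in a linear subspace $V$ of dimension at most $d$, and $\operatorname{dist}(c_i,V)\le\operatorname{dist}(v_i,V)$. By Lemma 8, we can apply Lemma 6 with $X=X_0$, $R=3$ and $h=1/\sqrt2$. We obtain a feasible subset of size at least $d/540\gtrsim\ell/\delta^2$. $\square$

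### 4.3 The large threshold case

As $\delta$ approaches $1$, the points may form tight clusters. We therefore choose a scale before applying Lemma 6.

*Proof of the lower bound in Theorem 2(b).* Let $\nu(t)$ be the largest number of points of $X_0$ in a closed ball of radius $t$ centered at one of them. Put $L=\lceil\log_2(3/\sqrt\gamma)\rceil$. By (3), $\nu(3)=k'$ and $\nu(3\cdot2^{-L})=1$. Hence some radius $t$ satisfies
$$\nu(t)\ge(k')^{1/L}\,\nu(t/2).$$
Let $X$ be the set of points in a ball attaining $\nu(t)$. Put $R=2t$, $h=t/8$ and $d=\lfloor\log k'/(L\log72)\rfloor$.

Suppose that $d\ge2$, and let $F$ be an affine subspace of dimension less than $d$. Among the points of $X$ within distance $h$ of $F$, take a maximal family with mutual distances greater than $t/2$. Their projections onto $F$ are more than $t/4$ apart and lie in a ball of radius $t$. By comparison of volumes, the family has at most $9^d$ members. By maximality, at most $K=9^d\nu(t/2)$ points of $X$ lie within distance $h$ of $F$.

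Since $4d(d+1)\le8^d$, we have $4d(d+1)K\le72^d\nu(t/2)\le|X|$. Lemma 6 gives a feasible subset of size at least $d/7680$. Using singletons as well, we obtain size $\gtrsim1+d$ for every value of $d$. Finally, (2) and $L\asymp\log(2/\gamma)$ give
$$1+d\gtrsim1+\frac{\log k}{\log(2/\gamma)} .\qquad\square$$

This completes the proof of Theorem 2.

### 4.4 The selection procedure

The proofs are constructive, and Algorithm 1 collects their steps. The parameters are those of the relevant case above. Whenever a proof uses a singleton, or the sample has fewer than two points, the algorithm returns a single index.

> **Algorithm 1.** Selection of a feasible subset
>
> 1. Form $X_0$ and the points $v_i$. If $\delta>1/8$, restrict to the ball of Section 4.3.
> 2. Compute a set $W$ with small gap by the exchanges of Lemma 4.
> 3. Draw $S\subseteq W$, uniformly as in Lemma 6 or determinantally as in Lemma 7.
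> 4. Draw $T\subseteq S$ as in Lemma 5.
> 5. Solve the NNLS problem with columns $c_i$, $i\in T$, and right-hand side $r$. Return $J(T)$.

The output is always feasible, and with probability at least $1/8$ it attains the lower bound of Theorem 2. Steps 1–4 need only $\Theta$ and $\omega$, and take a number of operations polynomial in $k$. For sampling from (6), see [8].

## 5 Comparison with the rank

Alon's lower bound on $D(k,\delta)$ and the random construction of Lemma 2 differ by a factor $\log(1/\delta)$. To our knowledge this gap is still open; see the recent discussion in [16]. We show that, for large $k$, removing this factor is the same problem as removing it from Theorem 2(a). Define
$$D_\infty(\delta)=\liminf_{k\to\infty}\frac{\delta^2D(k,\delta)}{\log k},\qquad\beta_\infty(\delta)=\liminf_{k\to\infty}\frac{\delta^2\beta(k,\delta,\tau)}{\log k}.$$

**Theorem 3.** *There is an absolute constant $c>0$ such that, for all $\delta\le1/8$ and all $\tau$,*
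$$c\,D_\infty(4\delta)^{3/2}\le\beta_\infty(\delta)\le D_\infty(\delta).$$
*In particular, as $\delta\to0$, $\beta_\infty$ stays bounded away from zero if and only if $D_\infty$ does.*

*Proof.* The upper bound follows from Lemma 2. For the lower bound we use the Johnson-Lindenstrauss lemma [9] in its inner product form. For an absolute constant $C_0$ and any $\eta>0$, any $K\ge2$ vectors of norm at most $1$ can be replaced by vectors in dimension at most $C_0\eta^{-2}\log K$, changing all inner products and squared norms by at most $\eta$. (For $\eta\ge1$, take zero vectors.)

Let $\rho=D_\infty(4\delta)$, which we may assume positive. Put
$$K=\lceil\sqrt k\rceil,\qquad d=\left\lfloor\frac{\rho\log K}{40\delta^2}\right\rfloor,\qquad h^4=\frac{\rho}{40C_0}.$$
Suppose that $K$ columns of a block lie within distance $h$ of a linear subspace $V$ of dimension at most $d$. Keep their components in $V$. Divide their orthogonal components by $h$, apply the lemma with $\eta=\delta/h^2$, and multiply back by $h$.

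The resulting vectors have squared norms at least $1-\delta$ and inner products at most $2\delta$ in absolute value. Their cosines are thus less than $4\delta$ in absolute value, and
$$D(K,4\delta)\le d+\frac{C_0h^4\log K}{\delta^2}\le\frac{\rho\log K}{20\delta^2}.$$
For large $k$ this contradicts $\liminf_K D(K,4\delta)/\log K=\rho/(16\delta^2)$.

Hence, as in Section 4.2, every affine subspace of dimension less than $d$ has fewer than $K$ points of $X_0$ within distance $h$. For large $k$ we also have $d\ge2$ and $4d(d+1)K\le k'$. Lemma 6 with $R=3$ gives $\beta\ge h^2d/270$, and the claim follows. $\square$

## 6 Conclusions

The tests of deviation maximization guarantee far more than the deletion loop of LHDM extracts from them. Deleting the last column may leave only $O(1/\delta)$ columns. A suitable subset has size of order at least $\sqrt{k/\delta}$ for $\delta^{-1}\le k\le\delta^{-3}$, and it reaches the classical rank bound beyond that range. In particular, every threshold $\delta<1$ guarantees feasible subsets whose size tends to infinity with $k$.

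The order of $\beta$ remains undetermined, within a factor $O(\log(1/\delta))$, when $\delta\to0$ and $k$ is superpolynomial in $1/\delta$. Theorem 3 ties this gap, for $k\to\infty$, to the classical problem of spherical codes [1, 10]. Our results are worst-case statements in exact arithmetic. The constants in Theorem 2 have not been optimized and give no useful guarantee at block sizes such as $32$, and we make no claim about the running time of LHDM with the new selection.
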